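# Accurate Diffusion Models are Certifiably Robust at Radius $\sqrt D$

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion classifier labels an image by comparing class-conditional denoising losses over $T$ noise levels. Chen et al. (2024) showed that its Lipschitz constant is $O(1)$ in the dimension $D$ and asked for a tighter direct certificate. We first determine the exact worst-case constant under their assumptions. We then show that the worst case requires an inaccurate model. If the denoisers are within per-pixel error $\eta$ of the optimal denoisers of any class distributions on the unit cube, the constant is $O(D^{-1/2}+T^{-1}+\eta)$ for regular noise schedules, and each of the three terms is necessary. Once the logit margin exceeds $O(T^{-1}+\eta)$, the certified $\ell_2$ radius is of order $\sqrt D$ times the excess, which gives a dimension-free $\ell_\infty$ certificate. Finally, for arbitrary denoisers, we prove a strong law of randomized smoothing that applies directly to the unmodified classifier.

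## 1 Introduction

Small input perturbations can change the prediction of a neural classifier, and a defense that resists one attack may fail against the next. A certificate excludes all attacks within a given radius. Diffusion classifiers [2, 3, 4] are natural candidates for certification, because their logits are already averages over Gaussian noise.

Chen et al. [1] used this observation to prove an $O(1)$ Lipschitz bound and a corresponding certified radius. That radius is far below the robustness observed under attack, so they obtain larger radii by changing the classifier and adding an outer layer of randomized smoothing. They leave a tighter analysis of the original classifier, and in particular a direct analogue of the strong law of randomized smoothing, as future work. We know of no later improvement of their Lipschitz theorem.

Their argument bounds the gradient at each noise level and adds the results. We begin by finding the best constant for denoisers that are only assumed to be bounded. It is smaller than theirs on typical schedules, but still of order one. An improvement in order must therefore use the fact that a diffusion model denoises the *same distribution* at every noise level.

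Our main result does this. For optimal denoisers, the large part of the gradient cancels when it is integrated over noise levels. The classifier uses a finite sum, however, and the gradient can have narrow spikes as a function of the noise level. We prove that the total variation of this function is bounded independently of the dimension and of the data. The cancellation therefore survives discretization, at a cost of $O(1/T)$.

Our contributions are:

- We compute the exact worst-case Lipschitz constant of the logit margins for every dimension and schedule (Theorem 3.1).
- For regular schedules, we show that the largest change of a margin over distance $r$ is $\Theta\big(r/\sqrt D+(T^{-1}+\eta)\min\{r,1\}\big)$, in place of the previous $O(r)$ (Theorems 3.2 and 3.3).
- We give a direct strong law for diffusion classifiers, with a finite-sample version and a tightness result (Theorem 3.4).

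## 2 Background

### 2.1 Diffusion Models

Let $Q=[0,1]^D$ and $\epsilon\sim\mathcal N(0,I_D)$. Norms are Euclidean, and $\phi,\Phi$ are the standard normal density and distribution function. Fix noise levels $0<\sigma_1<\dots<\sigma_T$ and weights $w_t>0$, and write
$$a_t=w_t/T,\qquad W=\sum_t a_t,\qquad S=\sum_t a_t/\sigma_t .$$
A conditional diffusion model with $K\ge2$ classes consists of Borel denoisers $h_{t,y}:\mathbb R^D\to Q$. As in [1], the range condition can be enforced by clipping. The per-pixel loss is
$$\ell_{t,y}(x)=\tfrac1D\,\mathbb E\|h_{t,y}(x+\sigma_t\epsilon)-x\|^2 .$$
For a probability distribution $\mu$ on $Q$, the denoiser that minimizes the average of this loss over $x\sim\mu$ is the posterior mean
$$h^\mu_\sigma(z)=\frac{\int v\,e^{-\|z-v\|^2/2\sigma^2}\mu(dv)}{\int e^{-\|z-v\|^2/2\sigma^2}\mu(dv)} .$$

We use three known ideas about this denoiser. Its loss is the derivative of a KL divergence in the signal-to-noise ratio; this is the pointwise I-MMSE relation of Kong et al. [5], which extends [6]. Weighted losses can be integrated by parts in the noise level, as in Kingma and Gao [7]. The input gradient of the same divergence is the score distillation gradient of Poole et al. [8].

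Gao and Jiao [9] recently proved distribution-free regularity bounds for $h^\mu_\sigma$, including a $\sqrt D$ saving when a covariance moment is integrated over noise levels. Their bounds concern typical noisy samples, whereas a certificate must cover adversarial inputs.

### 2.2 Diffusion Classifiers

The diffusion classifier and its margins are
$$\mathrm{DC}(x)_y=\frac{\exp(-\sum_t a_t\ell_{t,y}(x))}{\sum_k\exp(-\sum_t a_t\ell_{t,k}(x))},\qquad M_{yk}=\log\frac{\mathrm{DC}_y}{\mathrm{DC}_k}=\sum_t a_t(\ell_{t,k}-\ell_{t,y}).$$
All inputs, including perturbed ones, lie in $Q$. Suppose that $\mathrm{DC}(x)_y\ge\underline{p_A}>\overline{p_B}\ge\max_{k\ne y}\mathrm{DC}(x)_k$, and put $m=\log(\underline{p_A}/\overline{p_B})$. Theorem 3.1 of [1] states the following Lipschitz constant for $\mathrm{DC}(\cdot)_y$ and certified radius:
$$L_0=\frac{S}{2\sqrt2}\Big(\sqrt{\tfrac2\pi}+\tfrac2{\sqrt D}\Big),\qquad R_0=\frac{\underline{p_A}-\overline{p_B}}{2L_0}. \tag{1}$$
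The classifier built from optimal denoisers was introduced in [2], where it reached 100% empirical robust accuracy.

### 2.3 Randomized Smoothing

Write $\Phi_\lambda(p)=\Phi(\Phi^{-1}(p)+\lambda)$. The strong law of randomized smoothing [10, 11] states that every Borel $f:\mathbb R^D\to[0,1]$ satisfies
$$\mathbb E f(x'+\sigma\epsilon)\le\Phi_{r/\sigma}\big(\mathbb E f(x+\sigma\epsilon)\big)\qquad\text{if }\|x'-x\|\le r. \tag{2}$$
Kumar et al. [12] apply (2) to all level sets of a score to certify its mean. Zhang and Frank [13] certify regression outputs using variance and gradient information. Another line of work places a diffusion denoiser in front of a separate classifier and smooths the composition [14, 15]. These results concern a fixed base function at one noise level. The integrand of a diffusion classifier also depends on the clean input, and there are many noise levels.

## 3 Methodology

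Section 3.1 settles the worst case over bounded denoisers. Section 3.2 gives the main result, which accounts for the accuracy of the model. Section 3.3 gives a certificate that can be computed from samples of any model.

### 3.1 The Exact Lipschitz Constant

For $Z\sim\mathcal N(0,1)$, define
$$g(s)=\mathbb E\Big[\max_{0\le p\le1}(Zp^2-2sp)-\min_{0\le p\le1}(Zp^2-2sp)\Big].$$
An explicit formula is given in (8).

**Theorem 3.1.** *Every margin is $\Lambda$-Lipschitz on $Q$ and every class probability is $\Lambda/4$-Lipschitz, where*
$$\Lambda=\sum_t\frac{a_t}{\sigma_t}\,g\Big(\frac{\sigma_t}{\sqrt D}\Big)\le\sqrt{\frac2\pi}\,S+\frac{2W}{\sqrt D}. \tag{3}$$
*The prediction is unchanged at distances below $m/\Lambda$.*

*For every $D$, $K$ and schedule, the constant $\Lambda$ is optimal, even among smooth denoisers. For even $D$, the radius cannot be multiplied by any constant greater than one, and $\Lambda/4$ is optimal when $K=2$.*

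*Proof sketch (details in Appendix A.2).* We maximize the derivative of a margin one pixel at a time. Convexity moves the worst input to a corner of the cube, and concavity spreads the worst direction evenly over the pixels. ∎

Suppose $W\le S$, as happens when the weight is concentrated on small noise levels. Then $\Lambda/4\le L_0/\sqrt2$. Since $\log(p/q)\ge2(p-q)/(p+q)$ for $p\ge q>0$, our radius is at least $\sqrt2R_0/(\underline{p_A}+\overline{p_B})$.

**Remark.** Equation (1) needs a correction at large noise levels. The second term of the gradient formula in [1] carries an extra factor $1/\sigma_t$; compare (7) below. For $T=1$, $K=2$ and the constant denoisers $\mathbf 0,\mathbf 1$, the true Lipschitz constant is $W/(2\sqrt D)$. This exceeds $L_0$ when $\sigma_1>\sqrt{D/\pi}+\sqrt2$.

### 3.2 Cancellation Across Noise Levels

Choose any distributions $\mu_1,\dots,\mu_K$ on $Q$ and a convex set $U\subseteq Q$, such as the part of a ball around the input that lies in $Q$. Measure the error of the model by
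$$\eta_t^2=\max_y\,\sup_{x\in U}\ \tfrac1D\,\mathbb E\big\|(h_{t,y}-h^{\mu_y}_{\sigma_t})(x+\sigma_t\epsilon)\big\|^2 .$$
Every model has $\eta_t\le1$, and optimal denoisers have $\eta_t=0$.

Put $\beta_t=1/\sigma_t$, $\rho_t=a_t/(\beta_t^2-\beta_{t+1}^2)$ and $a_t^*=\max_{s\le t}a_s$, with $\beta_{T+1}=\rho_0=a_0^*=0$. The schedule enters through three numbers:
$$N=\sum_t|\rho_t-\rho_{t-1}|\beta_t^2,\qquad \Gamma=\sum_t(a_t^*-a_{t-1}^*)\beta_t,\qquad B=a_T^*\Big(4+\log\frac{\sigma_T}{\sigma_1}\Big).$$
For nonincreasing weights, $\Gamma$ is just the first of the $T$ terms of $S$.

**Theorem 3.2.** *For all $x,x'\in U$ with $\|x'-x\|\le r$ and all classes $y,k$,*
$$|M_{yk}(x')-M_{yk}(x)|\le\frac{2Nr}{\sqrt D}+\min\{4\Gamma r,\,B\}+4\sum_t a_t\eta_t\min\Big\{\Big(\beta_t+\frac1{\sqrt D}\Big)r,\ 2\Big\}. \tag{4}$$
*Each class probability changes by at most a quarter of this amount. In particular, the prediction at $x$ is unchanged at all $x'\in U$ with*
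$$\|x'-x\|<R:=\frac{\sqrt D}{2N}\Big(m-B-8\sum_t a_t\eta_t\Big), \tag{5}$$
*and hence at all $x'\in U$ with $\|x'-x\|_\infty<R/\sqrt D$.*

*Proof sketch (details in Appendices A.3 and A.4).* For optimal denoisers, we replace the sum over noise levels by an integral. The identities of [5, 7, 8] show that this integral has a gradient of order $D^{-1/2}$. The new step, Lemma A.4, controls the error of the replacement: each directional derivative of the loss has total variation at most $2/\sigma$ over all noise levels above $\sigma$. The model error is then treated as a perturbation. ∎

Call a schedule *regular* if $\sigma_t=\varsigma(t/T)$ and $w_t=w(t/T)$, where $\varsigma\in C^2[0,1]$ satisfies $\varsigma,\varsigma'>0$ and $w$ is positive and Lipschitz on $[0,1]$. This covers linear and geometric noise grids on a fixed range. For these schedules both $L_0$ and $\Lambda$ are $\Theta(1)$, and (4) has the optimal order in all parameters at once.

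**Theorem 3.3** (proof in Appendix A.5). *Fix $\varsigma$ and $w$. Let $D,T\ge1$, $0\le\eta\le1$ and $0<r\le\sqrt D$. Take the supremum over all class distributions, all smooth denoisers with $\max_t\eta_t\le\eta$ on $U=Q$, and all $x,x'\in Q$ within distance $r$. Then*
$$\sup|M_{yk}(x')-M_{yk}(x)|=\Theta\Big(\frac r{\sqrt D}+\Big(\frac1T+\eta\Big)\min\{r,1\}\Big),$$
*with constants depending only on $\varsigma$ and $w$. The worst-case Lipschitz constant is therefore*
$$\Theta\big(D^{-1/2}+T^{-1}+\eta\big).$$
*The same holds for the class probabilities, with the lower constant also depending on $K$.*

Setting $\eta=1$ recovers the order in [1]. Setting $\eta=0$ improves the Lipschitz constant by a factor of order $\min\{\sqrt D,T\}$. The radius can gain more. For a fixed positive margin, (5) gives $R=\Omega(\sqrt D)$ as soon as $1/T$ and $\eta$ are below a constant that does not depend on $D$. This order cannot be exceeded, since $Q$ has diameter $\sqrt D$.

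**Remark.** If $\rho_t$ is nondecreasing, which is a discrete form of the monotonic weightings of [7], then $N=W$. The first term of (4) is then attained exactly by point masses at $\mathbf 0$ and $\mathbf 1$.

### 3.3 A Strong Law for Diffusion Classifiers

The next certificate needs no reference distribution. Fix $x\in Q$ and classes $y\ne k$, and set
$$\Delta_t(z)=\frac{\|h_{t,k}(z)-x\|^2-\|h_{t,y}(z)-x\|^2}{D},\qquad d_t(z)=\frac{2\|h_{t,k}(z)-h_{t,y}(z)\|}{D}.$$
Both depend only on the side lengths of the triangle formed by $x$ and its two reconstructions. Let $Y_{t,r}=\max\{-1,\Delta_t-rd_t\}$, and let $F_{t,r}$ be the distribution function of $Y_{t,r}(x+\sigma_t\epsilon)$. Following the level-set method of [12], define
$$\underline M_{yk}(r)=\sum_t a_t\Big(1-\int_{-1}^1\Phi_{r/\sigma_t}\big(F_{t,r}(s)\big)\,ds\Big). \tag{6}$$

**Theorem 3.4** (proof in Appendix A.6).

*(a) For every $x'\in Q$ with $\|x'-x\|\le r$,*
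$$M_{yk}(x')\ge\underline M_{yk}(r)\ge M_{yk}(x)-\Big(\sqrt{\tfrac2\pi}\,S+\tfrac{2W}{\sqrt D}\Big)r .$$
*Thus radius $r$ is certified if $\underline M_{yk}(r)>0$ for all $k\ne y$.*

*(b) Fix $y$, $r$ and $\alpha\in(0,1)$, and draw $n$ independent samples per noise level. Replace $F_{t,r}$ in (6) by $\min\{1,\widehat F_{t,r}+\sqrt{\log(2TK/\alpha)/(2n)}\}$, where $\widehat F_{t,r}$ is the empirical distribution function. With probability at least $1-\alpha$, the first inequality in (a) remains valid for all $k\neq y$ and all such $x'$.*

*(c) Let $u,v$ be orthonormal with $x+ru\in Q$. Suppose $Q$ contains the disc of radius $r_0\ge0$ centered at $x$ in the directions $u,v$. Let $\xi_t$ be the probability that at least one of the two reconstructions at level $t$ is farther than $r_0$ from $x$. There are $Q$-valued Borel denoisers, with the same joint law of the three side lengths at every level, whose margin satisfies*
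$$M_{yk}(x+ru)\le\underline M_{yk}(r)+\frac{4r}{\sqrt D}\sum_t a_t\Phi_{r/\sigma_t}(\xi_t).$$

By (c), no margin bound based on these laws can exceed (6) by more than $4Wr/\sqrt D$, and (6) is exactly optimal when the reconstructions stay within distance $r_0$ of $x$.

The strong law also removes the ceiling on the radius. Since $m\le W$, the radius of Theorem 3.1 never exceeds $\sqrt{\pi/2}\,\sigma_T$. For $h_{t,y}\equiv x=\mathbf 1$ and $h_{t,k}\equiv\mathbf 0$, (6) certifies the true radius $\sqrt D/2$.

## 4 Numerical Comparison

**Settings.** We evaluate the formulas for $K=2$, $w_t=1$ and $T=1000$ geometric noise levels from $0.002$ to $80$. This gives $W=1$, $S\approx47.39$, $N\approx1.091$, $\Gamma=0.5$ and $B\approx0.0146$. The radii use an illustrative margin $m=0.05$; they are not measurements of a trained network.

| Bound | Lipschitz bound for $\mathrm{DC}$, $D=3072$ | Radius, $D=3072$ | Radius, $D=12288$ |
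|---|---|---|---|
| Chen et al., Eq. (1) | 13.97 | 0.0009 | 0.0009 |
| Theorem 3.1, any denoiser | 9.47 | 0.0013 | 0.0013 |
| Theorem 3.2, optimal denoisers | 0.51 | 0.89 | 1.79 |

In the last row, the certified $\ell_\infty$ radius exceeds $4/255$ in every dimension.

**Size of the margin.** A smaller Lipschitz constant would be of little use if margins had to shrink with it. For optimal denoisers, Appendix A.4 shows that
$$\mathbb E_{x\sim\mu_y}M_{yk}(x)\ge\frac2D\sum_t(\rho_t-\rho_{t-1})\,\mathrm{KL}\big(\mu_y*\mathcal N(0,\sigma_t^2I)\,\big\|\,\mu_k*\mathcal N(0,\sigma_t^2I)\big)-\frac B2 .$$
For nondecreasing $\rho_t$, the mean margin is thus governed by the divergence per pixel between the noised classes. For classes with i.i.d. pixels, for example, this does not depend on $D$.

## 5 Conclusion

The $O(1)$ Lipschitz bound for diffusion classifiers has the right order for arbitrary bounded denoisers, and we have found its exact constant. For accurate models the correct order is $D^{-1/2}+T^{-1}+\eta$, and a constant margin gives an $\ell_2$ radius of order $\sqrt D$. A direct strong law certifies the original classifier from samples for any denoiser.

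## Appendix A. Proofs

### A.1 Assumptions and Lemmas

We assume only that inputs lie in $Q$ and that denoisers are Borel and $Q$-valued. Throughout, $u$ is a unit vector, $Z=u^\top\epsilon$, and $\partial_u$ is the derivative in $x$ along $u$. We write $\operatorname{sig}(s)=1/(1+e^{-s})$.

**Lemma A.1.** *The loss $\ell$ of a denoiser $h$ at level $\sigma$ is smooth in $x$. With $h$ evaluated at $x+\sigma\epsilon$,*
$$\partial_u\ell(x)=\frac1D\,\mathbb E\Big[\frac Z\sigma\|h-x\|^2-2u^\top(h-x)\Big]. \tag{7}$$

*Proof.* Write $D\ell(x)=\int\|h(z)-x\|^2\,\mathcal N(z;x,\sigma^2I)\,dz$. Since $h$ is bounded, we may differentiate under the integral. ∎

**Lemma A.2.** $|\mathrm{DC}(x')_y-\mathrm{DC}(x)_y|\le\frac14\max_k|M_{yk}(x')-M_{yk}(x)|$.

*Proof.* We have $\mathrm{DC}_y=\operatorname{sig}(-\log\sum_{k\ne y}e^{-M_{yk}})$. The sigmoid is $\frac14$-Lipschitz, and log-sum-exp is $1$-Lipschitz in the maximum norm. ∎

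### A.2 Proof of Theorem 3.1

**The function $g$.** Replacing $Z$ by $-Z$ shows that $g$ is even. For $s>0$, the maximum of $Zp^2-2sp$ on $[0,1]$ is $(Z-2s)_+$. The minimum is $Z-2s$ if $Z\le s$, and $-s^2/Z$ otherwise. With $I(s)=\int_s^\infty\phi(z)z^{-1}dz$, this gives
$$g(s)=2s\Phi(s)+\phi(s)+s^2I(s)+\phi(2s)-2s\Phi(-2s). \tag{8}$$
Hence
$$g'(s)=2\Phi(s)+2sI(s)-2\Phi(-2s),\qquad g''(s)=2I(s)+4\phi(2s).$$
We have $g(0)=\sqrt{2/\pi}$ and $g'(0+)=0$. Since $g''>0$ and $sI(s)\le\Phi(-s)$, we get $0\le g'\le2$, which proves the inequality in (3). Since $g''$ decreases, so does its average $g'(s)/s$. Therefore $s\mapsto g(\sqrt s)$ is concave on $[0,\infty)$.

**Upper bound.** By (7),
$$\partial_u(\ell_{t,k}-\ell_{t,y})(x)\le\frac1{D\sigma_t}\sum_{i=1}^D J(x_i,\sigma_tu_i),\qquad J(c,s)=\mathbb E\max_{p,q\in[0,1]}(p-q)\big(Z(p+q-2c)-2s\big).$$
The function $J$ is convex in $c$, and $J(0,s)=g(s)$. The substitution $(p,q)\mapsto(1-p,1-q)$ gives $J(1,s)=g(-s)=g(s)$. Thus $J(x_i,s)\le g(s)$. Since $\sum_iu_i^2=1$, Jensen's inequality gives
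$$\frac1D\sum_ig(\sigma_t|u_i|)\le g(\sigma_t/\sqrt D).$$
Summing over $t$ yields $\|\nabla M_{yk}\|\le\Lambda$ on $Q$. The bound on probabilities follows from Lemma A.2, and the radius follows from $M_{yk}(x)\ge m$ for $k\ne y$.

**Sharpness.** Take $u_i=\pm D^{-1/2}$ and fix $\varepsilon>0$. Choose smooth functions $H_t^+,H_t^-:\mathbb R\to[0,1]$ that approximate, in Gaussian $L^1$, a maximizer and a minimizer of $p\mapsto\zeta p^2-2\sigma_tp/\sqrt D$, viewed as functions of $\zeta$. With $\zeta=u^\top z/\sigma_t$, set
$$\big(h_{t,k}(z)_i,\ h_{t,y}(z)_i\big)=\begin{cases}\big(H_t^+(\zeta),\ H_t^-(\zeta)\big),&u_i>0,\\ \big(H_t^-(-\zeta),\ H_t^+(-\zeta)\big),&u_i<0.\end{cases}$$
Make all other classes copies of $k$. At $x=0$, the exact maximizer and minimizer give equality in every step of the upper bound. Close enough approximations therefore give $\partial_uM_{yk}(0)>\Lambda-\varepsilon$. By continuity, the same holds near the interior point $x_\theta=\theta\mathbf 1$ for small $\theta>0$. So $\Lambda$ is optimal.

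For even $D$, take half of the $u_i$ positive. Then $u^\top x_\theta=0$, so $\zeta$ is symmetrically distributed at $x_\theta$ and $M_{yk}(x_\theta)=0$. For $K=2$ this gives $\partial_u\mathrm{DC}(x_\theta)_y>(\Lambda-\varepsilon)/4$. For any $K$ and small $r>0$, the point $x_\theta+ru$ has margin at least $(\Lambda-\varepsilon)r$ and is at distance $r$ from a tie. ∎

### A.3 The Optimal Loss as a Function of the Noise Level

Fix $\mu$ on $Q$. For $\beta\ge0$, write $b=v-x$ and define
$$\Psi(\beta,x,\epsilon)=\log\int\exp\Big(\beta\epsilon^\top b-\frac{\beta^2}2\|b\|^2\Big)\mu(dv).$$
Let $\langle\cdot\rangle$ denote averaging under the probability measure proportional to this integrand. Put
$$\bar b=\langle b\rangle,\qquad C=\langle bb^\top\rangle-\bar b\bar b^\top,\qquad \mathcal F(\beta,x)=-\mathbb E\Psi,\qquad \ell(\beta,x)=\tfrac1D\mathbb E\|\bar b\|^2 .$$
For $\sigma=1/\beta$, this measure is the posterior given the observation $x+\sigma\epsilon$. Thus $\bar b=h^\mu_\sigma(x+\sigma\epsilon)-x$, and $\ell(\beta,x)$ is the loss of $h^\mu_\sigma$. Also, $e^\Psi$ is the ratio of the densities of $\mu*\mathcal N(0,\sigma^2I)$ and $\mathcal N(x,\sigma^2I)$ at that observation, so
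$$\mathcal F(\beta,x)=\mathrm{KL}\big(\mathcal N(x,\sigma^2I)\,\|\,\mu*\mathcal N(0,\sigma^2I)\big). \tag{9}$$

For $x\in Q$ we have $\|b\|^2\le D$ and $u^\top Cu\le\operatorname{tr}C\le D/4$. Primes denote derivatives in $\beta$. Direct differentiation gives
$$\nabla_\epsilon\Psi=\beta\bar b,\qquad \nabla_\epsilon\bar b=\beta C,\qquad \nabla_x\Psi=-\beta\epsilon+\beta^2\bar b,$$
$$\Psi'=\epsilon^\top\bar b-\beta\langle\|b\|^2\rangle,\qquad \Psi''=\operatorname{Var}_{\langle\cdot\rangle}\big(\epsilon^\top b-\beta\|b\|^2\big)-\langle\|b\|^2\rangle\ge-\langle\|b\|^2\rangle. \tag{10}$$
Because $\mu$ has bounded support, $\Psi$ and each of its derivatives are bounded by polynomials in $\|\epsilon\|$, locally uniformly in $(\beta,x)$. This justifies every differentiation under $\mathbb E$ and every Gaussian integration by parts below. Combining such integrations with convexity of a log-partition function is a standard technique in spin glass theory [16].

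The next two identities are known [5, 8]. We include their short proof.

**Lemma A.3.** *We have $\mathcal F(0,x)=0$, and*
$$\mathcal F'=\beta D\ell,\qquad \nabla_x\mathcal F=-\beta^2\,\mathbb E\bar b.$$

*Proof.* At $\beta=0$, $\Psi=0$. Integration by parts gives $\mathbb E[\epsilon^\top\bar b]=\beta\mathbb E\operatorname{tr}C$. Since $\operatorname{tr}C=\langle\|b\|^2\rangle-\|\bar b\|^2$, we get $\mathbb E\Psi'=-\beta\mathbb E\|\bar b\|^2$. The last identity follows by averaging $\nabla_x\Psi$. ∎

**Lemma A.4.** *For every $\mu$ on $Q$, every $x\in Q$, every unit vector $u$ and every $\beta>0$,*
$$\text{(a)}\quad \ell'(\beta,x)\le\frac1{4\beta},\qquad\qquad\text{(b)}\quad V(\beta):=\int_0^\beta|\partial_u\ell'(s,x)|\,ds\le2\beta .$$

*Proof.* (a) By Lemma A.3 and (10),
$$D\ell+\beta D\ell'=\mathcal F''\le\mathbb E\langle\|b\|^2\rangle=D\ell+\mathbb E\operatorname{tr}C\le D\ell+D/4 .$$

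(b) Let $\chi(\beta)=\mathbb E[Z\Psi]$. Integration by parts gives $\chi=\beta\,u^\top\mathbb E\bar b$, so $\chi(0)=0$ and $\partial_u\mathcal F=-\beta\chi$. Differentiating in $\beta$ and using $\mathcal F'=\beta D\ell$, we obtain
$$D\,\partial_u\ell(\beta,x)=-\chi'(\beta)-\frac{\chi(\beta)}\beta=-\chi'(\beta)-\int_0^1\chi'(\theta\beta)\,d\theta. \tag{11}$$

It remains to bound the variation of $\chi'$. Put $\kappa=(1+Z^2)/2$, so that $\kappa\ge|Z|$ and $\mathbb E\kappa=1$. Since $\mathbb EZ=0$ and $\Psi''+D\ge0$,
$$|\chi''|=\big|\mathbb E[Z(\Psi''+D)]\big|\le\mathbb E[\kappa(\Psi''+D)]=\frac{d}{d\beta}\mathbb E[\kappa\Psi']+D. \tag{12}$$
Using $\nabla_\epsilon\kappa=Zu$ and integrating by parts twice,
$$\begin{aligned}\mathbb E[\kappa\Psi']&=\mathbb E[Zu^\top\bar b]+\beta\,\mathbb E\big[\kappa(\operatorname{tr}C-\langle\|b\|^2\rangle)\big]\\&=\beta\,\mathbb E[u^\top Cu]-\beta\,\mathbb E[\kappa\|\bar b\|^2].\end{aligned}$$
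This vanishes at $\beta=0$ and is at most $\beta D/4$. Integrating (12) gives $\int_0^\beta|\chi''|\le\frac54\beta D$.

For each $\theta\in[0,1]$, the function $s\mapsto\chi'(\theta s)$ therefore has variation at most $\frac54\theta\beta D$ on $[0,\beta]$. By (11), $V(\beta)\le(\frac54+\frac58)\beta\le2\beta$. ∎

### A.4 Proof of Theorem 3.2

We first treat optimal denoisers. Let $\pi_t$ be the probability measure on $[\beta_{t+1},\beta_t]$ with density $2\beta/(\beta_t^2-\beta_{t+1}^2)$. For one class, decompose $\sum_ta_t\ell(\beta_t,x)=G(x)+\mathcal E(x)$, where
$$G(x)=\sum_ta_t\int\ell(\beta,x)\,\pi_t(d\beta),\qquad \mathcal E(x)=\sum_ta_t\int\big(\ell(\beta_t,x)-\ell(\beta,x)\big)\,\pi_t(d\beta).$$

**The integrated loss.** Lemma A.3 and summation by parts give
$$G(x)=\frac2D\sum_t\rho_t\big(\mathcal F(\beta_t,x)-\mathcal F(\beta_{t+1},x)\big)=\frac2D\sum_t(\rho_t-\rho_{t-1})\mathcal F(\beta_t,x). \tag{13}$$
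For two classes, it follows that
$$\nabla(G_k-G_y)(x)=\frac2D\sum_t(\rho_t-\rho_{t-1})\beta_t^2\ \mathbb E\big[(h^{\mu_y}_{\sigma_t}-h^{\mu_k}_{\sigma_t})(x+\sigma_t\epsilon)\big].$$
Both denoisers take values in $Q$, so this gradient has norm at most $2N/\sqrt D$. This gives the first term of (4).

**The gradient of the remainder.** On $[\beta_{t+1},\beta_t]$, the function $\partial_u\ell(\cdot,x)$ oscillates by at most $V(\beta_t)-V(\beta_{t+1})$. Since $a_t\le a_t^*$ and $V(0)=0$, Lemma A.4(b) gives
$$|\partial_u\mathcal E|\le\sum_ta_t^*\big(V(\beta_t)-V(\beta_{t+1})\big)=\sum_t(a_t^*-a_{t-1}^*)V(\beta_t)\le2\Gamma .$$

**The size of the remainder.** Let $P_+$ and $P_-$ be the integrals of the positive and negative parts of $\ell'$ over $[\beta_T,\beta_1]$, and let $l=\ell(\beta_T,x)\in[0,1]$. Lemma A.4(a) gives $P_+\le\frac14\log(\sigma_T/\sigma_1)$. Also,
$$P_-=P_++l-\ell(\beta_1,x)\le P_++l .$$
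The terms of $\mathcal E$ with $t<T$ sum to a number in $[-a_T^*P_-,\ a_T^*P_+]$. The term with $t=T$ lies in $[-a_T^*(1-l),\ a_T^*l]$, because $0\le\ell\le1$. Hence $|\mathcal E|\le a_T^*(1+P_+)\le B/4$.

Together, these two bounds show that $\mathcal E_k-\mathcal E_y$ changes by at most $\min\{4\Gamma r,B\}$ between $x$ and $x'$. This is the second term of (4).

**The model error.** Let $e_{t,y}$ be the loss of $h=h_{t,y}$ minus the loss of $h^*=h^{\mu_y}_{\sigma_t}$. Pointwise,
$$\big|\|h-x\|^2-\|h^*-x\|^2\big|\le2\sqrt D\,\|h-h^*\| .$$
By (7) and the Cauchy–Schwarz inequality, on $U$ we have
$$|e_{t,y}|\le2\eta_t,\qquad|\partial_ue_{t,y}|\le2\eta_t(\beta_t+D^{-1/2}).$$
Since $U$ is convex, $e_{t,y}$ changes by at most $2\eta_t\min\{(\beta_t+D^{-1/2})r,\,2\}$. Summing over $t$ and both classes proves (4).

Lemma A.2 gives the statement about probabilities. For $r<R$, the right side of (4) is smaller than $m$, so all margins of $y$ stay positive. This proves (5). ∎

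For the mean-margin bound in Section 4, note that by (9), $\mathbb E_{x\sim\mu_y}[\mathcal F_k(\beta_t,x)-\mathcal F_y(\beta_t,x)]$ is the KL divergence between the two noised classes. The bound then follows from (13) and $|\mathcal E|\le B/4$.

### A.5 Proof of Theorem 3.3

**Upper bound.** Put $\gamma=\varsigma^{-2}$. For $t<T$,
$$\rho_t=w(t/T)\Big/\int_0^1\big|\gamma'((t+\theta)/T)\big|\,d\theta .$$
The function $|\gamma'|$ is Lipschitz and bounded away from zero. So $\rho_1,\dots,\rho_{T-1}$ are bounded and have increments $O(1/T)$. The numbers $\rho_T=a_T\sigma_T^2$ and $\beta_t$ are also bounded. Hence $N=O(1)$. Moreover $\Gamma,B=O(1/T)$ and $W=\Theta(1)$. Now apply (4).

**Lower bound.** Let $u=\mathbf 1/\sqrt D$, so that $0$ and $ru$ lie in $Q$. Take $\mu_y=\delta_{\mathbf 1}$ and $h_{t,y}\equiv\mathbf 1$. Suppose $h_{t,k}(z)=p_t(u^\top z)\mathbf 1$, with $p_t:\mathbb R\to[0,1]$ nondecreasing. Expanding the squares gives
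$$M_{yk}(ru)-M_{yk}(0)=\sum_ta_t\Big(A_t(p_t)+\frac{2r}{\sqrt D}\big(1-\mathbb Ep_t(r+\sigma_tZ)\big)\Big), \tag{14}$$
where $A_t(p)=\mathbb E[p(r+\sigma_tZ)^2-p(\sigma_tZ)^2]$. Every term is nonnegative.

Let $q_t(\zeta)=\operatorname{sig}(\sqrt D\zeta/\sigma_t^2)$. Its square is the distribution function of a random variable $X$ with
$$\mathbb P(|X|\le\sigma_t^2)\ge\operatorname{sig}(1)^2-\operatorname{sig}(-1)^2>\tfrac25 .$$
Thus $\mathbb Eq_t(s+\sigma_tZ)^2=\mathbb E\Phi((s-X)/\sigma_t)$ is increasing in $s$, with derivative at least $\frac2{5\sigma_t}\phi(\sigma_t^{-1}+\sigma_t)$ on $[0,1]$. It follows that $A_t(q_t)\ge c\min\{r,1\}$, where $c>0$ depends only on $\varsigma$. We use three choices for class $k$.

1. Take $\mu_k=\delta_{\mathbf 0}$ with its optimal denoiser, so $p_t=0$. Then (14) equals $2Wr/\sqrt D$.
2. Take $\mu_k$ on $\{\mathbf 0,\mathbf 1\}$ with $\mu_k(\mathbf 1)/\mu_k(\mathbf 0)=e^{D/(2\sigma_1^2)}$, again with its optimal denoiser. Bayes' rule gives
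$$p_t(\zeta)=\operatorname{sig}\Big(\frac D{2\sigma_1^2}+\frac{\sqrt D\zeta-D/2}{\sigma_t^2}\Big).$$
In particular $p_1=q_1$, so (14) is at least $ca_1\min\{r,1\}$.
3. Take $\mu_k=\delta_{\mathbf 1}$ and $p_t=1-\eta+\eta q_t$. Then $\eta_t\le\eta$. Since $p_t\ge q_t$, the derivative of $p_t^2$ is at least $\eta$ times that of $q_t^2$. So (14) is at least $cW\eta\min\{r,1\}$.

The largest of these three bounds is at least their average, and $a_1=\Theta(1/T)$. This proves the lower bound for margins. Dividing by $r\le1$ gives the Lipschitz statement.

For probabilities, make all remaining classes copies of $k$. Then $\mathrm{DC}_y=1/(1+(K-1)e^{-M_{yk}})$, whose derivative in $M_{yk}$ is bounded below on the range $|M_{yk}|\le W$. ∎

### A.6 Proof of Theorem 3.4

(a) For a fixed noisy image $z$, the loss difference at $x'$ is
$$\frac{\|h_{t,k}(z)-x'\|^2-\|h_{t,y}(z)-x'\|^2}D=\Delta_t(z)-\frac2D(x'-x)^\top\big(h_{t,k}(z)-h_{t,y}(z)\big). \tag{15}$$
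The left side is at least $-1$ and the right side is at least $\Delta_t-rd_t$. So (15) is at least $Y_{t,r}(z)$.

Every random variable $Y\in[-1,1]$ satisfies $\mathbb EY=1-\int_{-1}^1\mathbb P(Y\le s)\,ds$. Applying (2) to the indicator of each set $\{Y_{t,r}\le s\}$ proves the first inequality. The second follows from $\Phi_\lambda(p)\le p+\lambda/\sqrt{2\pi}$ and $Y_{t,r}\ge\Delta_t-2r/\sqrt D$.

(b) The Dvoretzky–Kiefer–Wolfowitz inequality [17] states that $\mathbb P(\sup_s|F(s)-\widehat F(s)|>\varepsilon)\le2e^{-2n\varepsilon^2}$. Take a union bound over $t$ and $k$, and note that (6) is nonincreasing in each $F_{t,r}$.

(c) Fix $t$, and put $Z_1=u^\top(z-x)/\sigma_t$ and $Z_2=v^\top(z-x)/\sigma_t$. For $z=x+\sigma_t\epsilon$ these are independent standard normals. Hence
$$\widetilde Y=F_{t,r}^{-1}(\Phi(-Z_1))$$
has distribution function $F_{t,r}$, where $F_{t,r}^{-1}$ is the quantile function. Use $Z_2$ as a random seed to draw a pair from the conditional law of the original two reconstructions given $Y_{t,r}=\widetilde Y$. This defines a Borel map from $z$ to $Q^2$ whose law at $x+\sigma_t\epsilon$ is that of the original pair.

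Whenever both points are within $r_0$ of $x$, replace their triangle by a congruent one in the disc. Keep the vertex $x$ fixed, and orient the triangle so that $h_{t,k}-h_{t,y}$ is a nonnegative multiple of $u$. The side lengths are unchanged and both points remain in $Q$.

Now take $x'=x+ru$. For a replaced triangle, (15) equals $\Delta_t-rd_t$. This is at least $-1$, so it equals $\widetilde Y$ almost surely. For any other triangle, (15) is at most $\Delta_t+rd_t\le\widetilde Y+4r/\sqrt D$. By (2), the latter case has probability at most $\Phi_{r/\sigma_t}(\xi_t)$ when $z=x'+\sigma_t\epsilon$.

Under this law, $Z_1\sim\mathcal N(r/\sigma_t,1)$, so $\mathbb P(\widetilde Y\le s)=\Phi_{r/\sigma_t}(F_{t,r}(s))$. Thus $\mathbb E\widetilde Y$ is exactly the $t$-th bracket in (6). Summing with weights $a_t$ completes the proof. ∎

## Appendix B. Limitations

We report no experiments on trained networks and claim no improvement in benchmark certified accuracy. As in [1], the classifier is defined by exact expectations.

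The radius (5) is positive only when the margin exceeds $B+8\sum_ta_t\eta_t$. The errors $\eta_t$ are uniform over all classes and over a neighborhood of the input, so a small average training loss does not by itself bound them. Theorem 3.3 shows that the dependence on this error cannot be removed. When it is unknown, Theorems 3.1 and 3.4 still apply.
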